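# A Short Proof of Consistency and Asymptotic Normality for Generalized Look-Ahead Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Braun, Li and Stachurski (2009), under their hypotheses and from any initial state. The theorem says that the generalized look-ahead density estimator is strongly consistent in $L_1$ when the state process is ergodic. It also says that the error is asymptotically Gaussian in $L_2$ when the process is $V$-uniformly ergodic and $V$ bounds the squared $L_2$ norm of the conditional density. Our proof assumes no central limit theorem, scalar or vector-valued, and uses no martingales or vector-valued integrals. The only Markov chain theorem it quotes is the standard geometric convergence bound.

*Keywords:* Look-ahead estimator, Markov chains, central limit theorem
*JEL Classification Codes:* C61, C63

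## 1 Introduction

This paper simplifies the asymptotic theory of look-ahead density estimation. A look-ahead estimator averages a known conditional density along a simulated Markov path. Theorem 2.1 of Braun, Li and Stachurski (2009), henceforth BLS, shows that this average converges almost surely in $L_1$ under ergodicity. Under $V$-uniform ergodicity and a bound of the squared $L_2$ norm of the conditional density by $V$, it also gives a Gaussian limit in $L_2$ for the scaled error.

BLS obtain consistency by adapting the Banach space law of large numbers, approximating the random density by simple functions. For normality they quote a Hilbert space central limit theorem for Markov chains (Stachurski, 2009), which carries the whole weight of that part of the result.

We replace both arguments. Consistency takes one paragraph, because nonnegative functions of equal mass that converge almost everywhere also converge in $L_1$. Normality rests on three observations.

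First, a single measure $\nu$ that integrates $V$ dominates the distribution of the state at every date. All error terms can therefore be handled by dominated convergence under $\nu$, and the initial condition needs no separate treatment.

Second, the characteristic function of each linear functional of the error obeys a scalar linear recursion, once a small explicit correction is inserted. Solving the recursion gives the Gaussian limit together with its variance.

Third, tightness in $L_2$ follows by expanding a squared norm and conditioning on the earlier of the two dates in each cross term. This reduces the vector problem to a scalar bound.

The estimator originates with Henderson and Glynn (2001). Stachurski and Martin (2008) established functional asymptotic normality when the transition kernel has a density, and Braun, Li and Stachurski (2012) is the journal successor of BLS. A later form of Stachurski's central limit theorem is stated in Martin, Nishiyama, Stachurski and Xie (2026, theorem 7.1). It bounds the squared norm by $c_0+c_1V^\gamma$ with $\gamma<1$. The theorem of BLS requires $\gamma=1$, which is the case proved here.

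Other routes to such limits are regeneration (Chen, 1999) and the martingale approximation of Gordin and Lifšic (1978). The first requires splitting the chain and controlling its excursions. The second requires a vector-valued solution of Poisson's equation, a Hilbert space martingale limit theorem, and verification of that theorem's hypotheses from a nonstationary start. None of these steps occurs below.[^1]

Our ingredients have classical sources. The consistency argument is Glick's (1974) extension of Scheffé's (1947) lemma to random densities. The correction in the recursion is a perturbed test function in the sense of Kurtz (1973) and Papanicolaou, Stroock and Varadhan (1977). It can also be read as a second-order approximation to the eigenfunction in Nagaev's (1957) method, although no spectral theory is needed. Brown, Rosenthal and Zhou (2026) use the same Fourier-weighted kernel in the opposite direction, to recover a solution of Poisson's equation from a limit theorem. The passage from $V$ to $\sqrt V$ is familiar from Meyn and Tweedie (1993), and the tightness criterion is standard (Parthasarathy, 1967, chapter VI). Our contribution is the short argument assembled from these ideas.

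Section 2 sets out the model, three lemmas and the theorem. Section 3 treats the cross-sectional estimator, and Section 4 concludes. All proofs are in Section 5.

[^1]: Our comparison is with the proof in BLS and with these general methods. We have not examined the proofs in the 2012 article or in Stachurski's manuscript.

## 2 Estimating Stationary Densities

Let $(X_t)_{t\ge0}$ be a Markov chain on $(\mathbb X,\mathscr X)$ with stochastic kernel $P$, unique stationary distribution $\psi^*$ and initial state $X_0=x_0$. Let $(\mathbb Y,\mathscr Y,\mu)$ be a $\sigma$-finite measure space. As in BLS, both $\sigma$-fields are countably generated, so that $L_2(\mu)$ is separable. Its norm and inner product are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For a measure $m$ and a function $b$ on $\mathbb X$, we write $m(b):=\int b\,dm$ and $P^tb(x):=\int b(x')P^t(x,dx')$.

**Assumption 2.1.** The function $q\colon\mathbb Y\times\mathbb X\to\mathbb R_+$ is jointly measurable, and $\int q(y\,|\,x)\mu(dy)=1$ for every $x\in\mathbb X$.

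In BLS, $q(\cdot\,|\,x)$ is the density of an observable $\tau(X_{t+1})$ given $X_t=x$, but this interpretation plays no role in the proof. The target density and its generalized time-series look-ahead estimator (GTLAE) are
$$
f^*(y):=\int q(y\,|\,x)\psi^*(dx),\qquad f_n^*(y):=\frac1n\sum_{t=1}^n q(y\,|\,X_t).
$$
Both integrate to one, the first by Tonelli's theorem. Following BLS, we call $P$ *ergodic* if, from every initial state and for every $\psi^*$-integrable $b$,
$$
\frac1n\sum_{t=1}^n b(X_t)\to\psi^*(b)\quad\text{almost surely.}\tag{1}
$$

### 2.1 Geometric Ergodicity

Let $V\colon\mathbb X\to[1,\infty)$ be measurable. The kernel $P$ is *$V$-uniformly ergodic* (V-UE) if it is irreducible and aperiodic, the sublevel sets of $V$ are small, and $PV\le\lambda V+L$ for some $0\le\lambda<1$ and $L<\infty$.

We use the following standard consequence (Meyn and Tweedie, 1993, lemma 15.2.8 and theorems 16.0.1 and 16.1.2). If $P$ is V-UE, then $\psi^*(V)<\infty$, and there are $M<\infty$ and $\rho\in(0,1)$ such that
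$$
\Delta_{t,x}(V)\le M\rho^tV(x)\qquad(x\in\mathbb X,\ t\ge0),\tag{2}
$$
where $\Delta_{t,x}:=|P^t(x,\cdot)-\psi^*|$ is the total variation measure. It enters the proof only through the next lemma.

**Lemma 2.1.** *Let $P$ be V-UE.*

*(a) There is a $K<\infty$ with the following property. If $W$ is either $V$ or $\sqrt V$, and $b$ is measurable with $|b|\le cW$ and $\psi^*(b)=0$, then $\sum_{t\ge0}|P^tb|\le cKW$. Moreover, $u:=\sum_{t\ge0}P^tb$ solves Poisson's equation $u-Pu=b$.*

*(b) For each $x_0$ there is a measure $\nu$ with $\nu(V)<\infty$ such that $\mathbb E\,r(X_t)\le\nu(r)$ for all $t\ge0$ and all measurable $r\ge0$.*

### 2.2 Asymptotic Properties of the GTLAE

We begin with scalar sums. The idea is to find $w\approx1$ such that $e^{i\theta g}Pw=(1-s\theta^2)w+o(\theta^2)$. Matching the coefficients of $\theta$ and $\theta^2$ gives two Poisson equations, and the second is solvable when $2s$ is the asymptotic variance. Iterating $n$ times with $\theta=n^{-1/2}$ then produces $(1-s/n)^n$.

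**Lemma 2.2.** *Let $P$ be V-UE, and let $g\colon\mathbb X\to\mathbb R$ be measurable with $|g|\le c\sqrt V$ and $\psi^*(g)=0$. Then*
$$
\mathbb E\exp\Big(\frac i{\sqrt n}\sum_{t=1}^ng(X_t)\Big)\to e^{-s},\qquad s:=\frac12\psi^*(g^2)+\sum_{t\ge1}\psi^*(gP^tg).
$$

To pass to function space, we need the moment condition of BLS:
$$
\int q(y\,|\,x)^2\mu(dy)\le V(x)\qquad(x\in\mathbb X).\tag{3}
$$
Suppose that $P$ is V-UE and (3) holds. Jensen's inequality gives $\|f^*\|^2\le\psi^*(V)$, so we can define
$$
Q(x):=q(\cdot\,|\,x)-f^*\in L_2(\mu),\qquad Q_h(x):=\langle h,Q(x)\rangle\quad(h\in L_2(\mu)).
$$
By Fubini's theorem, each $Q_h$ is measurable and $\psi^*(Q_h)=0$. By separability, $Q$ is then Borel measurable. With $A:=1+\psi^*(V)^{1/2}$, the triangle inequality and lemma 2.1(a) give
$$
\|Q\|\le A\sqrt V,\qquad\sum_{j\ge0}|P^jQ_h|\le AK\|h\|\sqrt V.\tag{4}
$$
The scaled error is
$$
Z_n:=\sqrt n\,(f_n^*-f^*)=\frac1{\sqrt n}\sum_{t=1}^nQ(X_t).
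$$

**Lemma 2.3.** *If $P$ is V-UE and (3) holds, then every orthogonal projection $R$ on $L_2(\mu)$ satisfies*
$$
\sup_n\mathbb E\|RZ_n\|^2\le2AK\,\nu\big(\|RQ\|\sqrt V\big).\tag{5}
$$
*Consequently, $(Z_n)$ is tight in $L_2(\mu)$.*

We can now state the result of BLS.

**Theorem 2.1.** *Let assumption 2.1 hold, and let the initial state be arbitrary.*

*(i) If $P$ is ergodic, then $f_n^*\to f^*$ in $L_1(\mu)$ almost surely.*

*(ii) If $P$ is V-UE and (3) holds, then $\sqrt n(f_n^*-f^*)$ converges in distribution to a centered Gaussian on $L_2(\mu)$. Its covariance operator $C$ is given by*
$$
\langle h',Ch\rangle=\mathbb E\,Q_{h'}(X_1^*)Q_h(X_1^*)+\sum_{t\ge2}\mathbb E\,Q_{h'}(X_1^*)Q_h(X_t^*)+\sum_{t\ge2}\mathbb E\,Q_h(X_1^*)Q_{h'}(X_t^*),\tag{6}
$$
*where $(X_t^*)$ is a stationary chain with kernel $P$. Both series converge absolutely.*

A random initial state is covered by conditioning on $X_0$ and applying bounded convergence. For a fixed initial state, taking $R$ to be the identity in (5) also gives the finite-sample bound $\mathbb E\|f_n^*-f^*\|^2\le2A^2K\nu(V)/n$ under the hypotheses of (ii).

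## 3 Nonstationary Environments

The cross-sectional estimator of BLS averages a conditional density $q$ over independent draws from a fixed distribution $\psi$. Such draws form a Markov chain with $P(x,\cdot)=\psi$, and this chain is ergodic by the strong law of large numbers. If (3) holds for a finite, $\psi$-integrable $V$, then $P$ is also $(1+V)$-uniformly ergodic, with $\lambda=0$. The consistency and normality statements in theorem 5.1 of BLS are therefore special cases of theorem 2.1.

## 4 Conclusion

Under the hypotheses of BLS, consistency of the look-ahead estimator reduces to Scheffé's lemma, and asymptotic normality reduces to a scalar recursion and a second-moment bound. The normality argument uses only that $Q$ is measurable, centered and bounded in norm by a multiple of $\sqrt V$. It therefore applies to any such map into a separable Hilbert space when $P$ is V-UE.[^2]

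[^2]: We make no claim about relative efficiency. The variance comparison in theorem 4.1 of BLS, a separate result, is false as stated. Take $X_t=(\xi_t,\xi_{t-1})$ with independent fair signs $\xi_t$, and let $V\equiv4$ and $\tau(X_t)=\xi_t-\xi_{t-1}$. The partial sums of $\tau(X_t)$ are bounded, whereas $P\tau(X_t)=-\xi_t$ has asymptotic variance one. See Azaïs, Henry and Péchoux (2026) for comparisons on discrete state spaces.

## 5 Technical Appendix

Besides (2) and elementary integration theory, we use two textbook facts about Borel probability measures on a separable Hilbert space. A tight sequence has a weakly convergent subsequence (Prokhorov's theorem), and a measure is determined by its characteristic functional. Both are in Parthasarathy (1967, chapters II and VI).

*Proof of lemma 2.1.* Since $\Delta_{t,x}$ has mass at most two, (2) and the Cauchy–Schwarz inequality give $\Delta_{t,x}(\sqrt V)\le(2M\rho^tV(x))^{1/2}$. Summing geometric series, we obtain a $K$ such that
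$$
\sum_{t\ge0}\Delta_{t,x}(W)\le KW(x)\qquad\text{for }W=V\text{ and }W=\sqrt V.
$$
The bound in (a) follows because $|P^tb(x)|=|P^tb(x)-\psi^*(b)|\le c\,\Delta_{t,x}(W)$. As $PW\le PV<\infty$, we may apply $P$ to the series for $u$ term by term, which gives $Pu=u-b$.

For (b), take $\nu:=\psi^*+\sum_{t\ge0}\Delta_{t,x_0}$. Then $P^t(x_0,\cdot)\le\nu$ for every $t$, and $\nu(V)\le\psi^*(V)+KV(x_0)$. □

*Proof of lemma 2.2.* Let $u:=\sum_{t\ge0}P^tg$ and $b:=g^2/2+gPu$. By lemma 2.1(a), $|u|$ and $|Pu|=|u-g|$ are bounded by a multiple of $\sqrt V$. Hence $|b|$ is bounded by a multiple of $V$, and dominated convergence gives $\psi^*(b)=s$. Applying lemma 2.1(a) to $b-s$ yields a function $v$, with $|v|$ and $|Pv|$ bounded by a multiple of $V$, such that
$$
g+Pu=u,\qquad g^2/2+gPu+Pv=v+s.\tag{7}
$$
Put $\theta:=n^{-1/2}$ and $\beta:=1-s/n$, and define
$$
w_n:=1+i\theta u-\theta^2v,\qquad r_n:=e^{i\theta g}Pw_n-\beta w_n.
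$$
With $z:=i\theta g$, the identities (7) give
$$
r_n=\big(e^z-1-z-\tfrac12z^2\big)+i\theta(Pu)(e^z-1-z)-\theta^2(Pv)(e^z-1)+s\theta^2(w_n-1).
$$
At each fixed state all four terms are $O(\theta^3)$, so $nr_n\to0$ pointwise. Since $z$ is purely imaginary, the three exponential remainders have modulus at most $|z|^2$, $2|z|$ and $2$, respectively. Thus
$$
n|r_n|\le g^2+2|gPu|+2|Pv|+|s|(|u|+|v|),
$$
and the right side is bounded by a multiple of $V$. Dominated convergence, together with $|w_n-1|\le\theta(|u|+|v|)$, now gives
$$
n\,\nu(|r_n|)\to0,\qquad\nu(|w_n-1|)\to0.\tag{8}
$$

For fixed $n$, let $S_t:=\sum_{j=1}^tg(X_j)$ and $a_t:=\mathbb E[e^{i\theta S_t}w_n(X_{t+1})]$, with $S_0=0$. By the Markov property, for $t\ge1$,
$$
a_t=\mathbb E\big[e^{i\theta S_{t-1}}(e^{i\theta g}Pw_n)(X_t)\big]=\beta a_{t-1}+\mathbb E\big[e^{i\theta S_{t-1}}r_n(X_t)\big].
$$
The last term has modulus at most $\nu(|r_n|)$ by lemma 2.1(b). Since $|\beta|^k\le e^{|s|}$ for $0\le k\le n$, iteration gives
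$$
|a_n-\beta^na_0|\le e^{|s|}\,n\,\nu(|r_n|).
$$
Also, $|a_0-1|$ and $|a_n-\mathbb Ee^{i\theta S_n}|$ are both at most $\nu(|w_n-1|)$. The claim follows from (8) and $\beta^n\to e^{-s}$. □

*Proof of lemma 2.3.* The variable $\langle RQ(X_t),RQ(X_{t+j})\rangle=\langle RQ(X_t),Q(X_{t+j})\rangle$ is integrable by (4) and lemma 2.1(b). Given $X_t=x$, its expectation is $P^jQ_h(x)$ with $h=RQ(x)$. Expanding the square and applying (4), we get
$$
\mathbb E\|RZ_n\|^2\le\frac2n\sum_{t=1}^n\sum_{j\ge0}\big|\mathbb E\langle RQ(X_t),Q(X_{t+j})\rangle\big|\le\frac{2AK}n\sum_{t=1}^n\mathbb E\Big[\|RQ(X_t)\|\sqrt{V(X_t)}\Big].
$$
Lemma 2.1(b) turns this into (5).

Now fix an orthonormal basis of $L_2(\mu)$, and let $R_k$ project onto the orthogonal complement of its first $k$ elements. The functions $\|R_kQ\|\sqrt V$ tend to zero pointwise and are bounded by $AV$. By (5) and dominated convergence, we can choose $k_1,k_2,\dots$ with $\sup_n\mathbb E\|R_{k_j}Z_n\|^2\le2^{-j}$. Set
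$$
N(h):=\|h\|^2+\sum_{j\ge1}j\,\|R_{k_j}h\|^2.
$$
Then $\sup_n\mathbb EN(Z_n)<\infty$. For $a>0$, the set $\{N\le a\}$ is closed and bounded, and for every $j$ it lies within $\sqrt{a/j}$ of a finite-dimensional subspace. It is therefore compact. Tightness follows from Markov's inequality, $\mathbb P\{N(Z_n)>a\}\le\mathbb EN(Z_n)/a$. □

*Proof of theorem 2.1.* For (i), note that $f^*(y)<\infty$ for $\mu$-almost every $y$. At each such $y$, (1) applied to $q(y\,|\,\cdot)$ gives $f_n^*(y)\to f^*(y)$ almost surely. The set of pairs $(\omega,y)$ at which convergence fails is jointly measurable. By Tonelli's theorem, for almost every $\omega$ we therefore have $f_n^*\to f^*$ $\mu$-almost everywhere. For these $\omega$, equality of total masses and domination by $f^*$ give
$$
\int|f_n^*-f^*|\,d\mu=2\int(f^*-f_n^*)^+d\mu\to0.
$$

For (ii), we have $\mathbb E\,Q_{h'}(X_1^*)Q_h(X_{1+j}^*)=\psi^*(Q_{h'}P^jQ_h)$, and (4) gives
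$$
\sum_{j\ge0}|\psi^*(Q_{h'}P^jQ_h)|\le A^2K\psi^*(V)\|h'\|\|h\|.
$$
So the right side of (6) converges absolutely and is a bounded symmetric bilinear form. It thus defines a bounded self-adjoint operator $C$. Lemma 2.2 with $g=Q_h$ yields
$$
\mathbb E\,e^{i\langle h,Z_n\rangle}\to e^{-\langle h,Ch\rangle/2}\qquad(h\in L_2(\mu)).
$$
By lemma 2.3, every subsequence of $(Z_n)$ has a further subsequence that converges in distribution. All the limits have the characteristic functional just displayed, so they coincide, and $Z_n$ converges in distribution to some $Z$. Replacing $h$ by its scalar multiples shows that $\langle h,Z\rangle\sim N(0,\langle h,Ch\rangle)$. Hence $Z$ is centered Gaussian, and polarization gives $\mathbb E\langle h',Z\rangle\langle h,Z\rangle=\langle h',Ch\rangle$. □
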